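# Structure-preserving eigenvalue modification of real and complex symplectic matrices without condition numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saltenberger's symplectic version of the Brauer–Rado theorem replaces an eigenvalue pair $\lambda,1/\lambda$ of a complex symplectic matrix by $\mu,1/\mu$. It needs a Jordan block of size one for $\lambda$, and its distance bounds contain an eigenvalue condition number. Both restrictions are removed. For $|\mu|\ge1$, an explicit update of rank at most two has relative spectral norm at most $|\lambda-\mu|/|\lambda|$, and the constant one is optimal. Any number of pairs can be changed at relative distance at most $\max_j|\lambda_j-\mu_j|/\min\{|\lambda_j|,|\mu_j|\}$. For real modifications of a real matrix, with old and new eigenvalues matched by type (unimodular, real or conjugate), the same bound holds for all targets if and only if a condition on Krein signatures is met. Here eigenvalues are moved along the unit circle by an orthogonal symplectic factor, with no bound on the rank of the update. The bound for several pairs is extended to regular symplectic pencils, under a corresponding restriction in the real case.

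## 1. Introduction

Moving some eigenvalues of a matrix while the others stay in place is a basic step in deflation, inverse eigenvalue problems and passivation. For unstructured matrices it is achieved by Brauer's theorem [4]: if $Ax=\lambda x$, then passing to $A+xc^T$ replaces $\lambda$ by $\lambda+c^Tx$ and keeps the other eigenvalues. Rado extended this to several eigenvectors, see [10]. For $\|x\|_2=1$ the update $(\mu-\lambda)xx^H$ has norm $|\lambda-\mu|$, however sensitive $\lambda$ may be.

A matrix $S\in\mathbf M_{2n}(\mathbb C)$ is *symplectic* if

$$S^TJS=J,\qquad J=J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.$$

Its eigenvalues form reciprocal pairs $\lambda_1^{\pm1},\dots,\lambda_n^{\pm1}$. The following structured version of Rado's theorem is the main result of [11].

**Theorem 1 (Saltenberger).** *Let $S$ be symplectic with eigenvalues $\lambda^{\pm1},\lambda_2^{\pm1},\dots,\lambda_n^{\pm1}$ and let $\mu\ne0$. Suppose that $x_1,x_2$ are eigenvectors for $\lambda,\lambda^{-1}$ with $x_1^TJx_2=1$, and put $X=[\,x_1\ x_2\,]$. Then $S+XC^T$ is symplectic with eigenvalues $\mu^{\pm1},\lambda_2^{\pm1},\dots,\lambda_n^{\pm1}$ exactly when $C^T=RX^TJ^TS$, where*

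$$\lambda r_{12}-\lambda^{-1}r_{21}=\mu+\mu^{-1}-\lambda-\lambda^{-1},\qquad r_{12}-r_{21}+\det R=0 .$$

Such eigenvectors exist if and only if $\lambda$ has a Jordan block of size one [11, Thm. 4]. For a distinguished choice of $R$, the new matrix $\hat S_1$ satisfies [11, Thm. 5]

$$\frac{\|\hat S_1-S\|_F}{\|S\|_F}\le\frac{|\lambda-\mu|}{|\lambda|}\cdot2\kappa\sqrt{1+\frac{|\lambda|^2}{|\mu|^2}},\tag{1}$$

where $\kappa=\|x_1\|_2\|x_2\|_2$ is the condition number of $\lambda$ if $\lambda$ is simple. Brauer's theorem has neither restriction, which suggests the following question.

> *Can the eigenvalues of every symplectic matrix be modified, within the symplectic group, by a relative change no larger than the relative change of the eigenvalues? Can the modification be real if the matrix is real?*

In Section 2 we extend the characterization of Theorem 1 so that one eigenvector suffices, and we treat several pairs at once. In Section 3 we replace the factor $2\kappa\sqrt{1+|\lambda|^2/|\mu|^2}$ in (1) by $1$, for $|\mu|\geq 1$ and $n\ge2$. We also show that no choice of $R$ in Theorem 1 admits a bound independent of $S$.

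Section 4 contains the main results, on real matrices. A simple unimodular eigenvalue rules out a real symplectic Schur form, so the complex construction fails. We nevertheless obtain the bound of Section 2 by integrating a vector field on the orthogonal symplectic group. For targets matched by type, Krein's condition is the only obstruction (Theorems 6 and 7). Section 5 deals with pencils.

Throughout, an unchanged eigenvalue is only required to remain in the list of eigenvalues. In contrast to [11], its eigenvectors and Jordan blocks may change.

Updates that preserve complementary invariant subspaces are studied for Lie and Jordan algebras in [5] and for palindromic systems in [13]. Generic low-rank symplectic perturbations are analysed in [7]. Bini and Meini [3] preserve palindromic structure by combining a left and a right Brauer shift, an idea related to Section 2. The block triangular forms used below are the classical structured Schur forms, see [6, 9]. The obstruction to leaving the unit circle is due to Krein and to Gelfand and Lidskii, see [12, Ch. III] and, for Hamiltonian matrices, [8]. The work closest to Section 4 is that of Alam, Bora, Karow, Mehrmann and Moro [1]. They construct minimal Hamiltonian perturbations that merge imaginary eigenvalues of opposite sign, and then move these off the axis. Here the whole spectrum is prescribed, and the bound depends on the eigenvalues alone.

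### 1.1. Notation

For $\mathbb K=\mathbb R$ or $\mathbb C$, the symplectic group over $\mathbb K$ is $\mathrm{Sp}_{2n}(\mathbb K)$. Eigenvalues are listed with algebraic multiplicity. In a list $\lambda_1^{\pm1},\dots,\lambda_n^{\pm1}$ the order and the representative of each pair are arbitrary. For $\lambda,\mu\neq0$ we put

$$\rho(\lambda,\mu)=\frac{|\lambda-\mu|}{\min\{|\lambda|,|\mu|\}}=\max\Big\{\Big|\frac\mu\lambda-1\Big|,\Big|\frac\lambda\mu-1\Big|\Big\}.$$

The symbol $\|\cdot\|$ denotes any unitarily invariant norm, and $\|\cdot\|_2$, $\|\cdot\|_F$ are the spectral and Frobenius norms. By Fan's dominance theorem [2, Ch. IV], inequalities $\|A\|\le\|B\|$ valid for all such norms are preserved by direct sums.

For a subspace $\mathcal U$ let $\mathcal U^J=\{v: u^TJv=0\text{ for all }u\in\mathcal U\}$. We call $\mathcal U$ *isotropic* if $\mathcal U\subseteq\mathcal U^J$. The root spaces (generalized eigenspaces) of a symplectic matrix $S$ for $\nu$ and $\nu'$ are $J$-orthogonal unless $\nu\nu'=1$. Moreover,

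$$Sx=\lambda x\quad\Longrightarrow\quad x^TJS=\lambda^{-1}x^TJ.\tag{2}$$

## 2. Symplectic Eigenvalue Modification

Let $S\in\mathrm{Sp}_{2n}(\mathbb C)$ and $Sx=\lambda x$ with $x\ne0$. Choose *any* vector $y$ with $x^TJy=1$ and set

$$X=[\,x\ \ y\,],\qquad X^\star=J_2^TX^TJ=\begin{bmatrix}-y^TJ\\x^TJ\end{bmatrix}.$$

Then $X^\star X=I_2$, and $XX^\star$ projects onto $\mathcal W=\operatorname{range}(X)$ along $\mathcal W^J$.

We first determine when $\hat S=S+XC^T$ is symplectic. Write $\hat S=TS$, so that $\operatorname{range}(T-I)\subseteq\mathcal W$. If $T$ is symplectic and $v\in\mathcal W^J$, then

$$(Tu)^TJv=u^TJv=(Tu)^TJTv\quad\text{for all }u,$$

whence $Tv=v$. Therefore $T=I+X(G-I_2)X^\star$ for some $G=[g_{ij}]\in\mathbf M_2(\mathbb C)$. A matrix of this form is symplectic if and only if $G^TJ_2G=J_2$, that is, $\det G=1$.

Next we compute the eigenvalues. Put

$$q(z)=(z-\lambda)(z-\lambda^{-1}),\qquad h(z)=-q(z)\,y^TJ(zI-S)^{-1}y.\tag{3}$$

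By (2) and the identity $S(zI-S)^{-1}=z(zI-S)^{-1}-I$,

$$M(z):=X^\star S(zI-S)^{-1}X=\begin{bmatrix}\lambda/(z-\lambda)&zh(z)/q(z)\\0&\lambda^{-1}/(z-\lambda^{-1})\end{bmatrix}.$$

If $\det G=1$, then $\det(G-I_2)=2-\operatorname{tr}G$, and so

$$\begin{aligned}\frac{\det(zI-\hat S)}{\det(zI-S)}&=\det\big(I_2-(G-I_2)M(z)\big)\\&=1-\operatorname{tr}\big((G-I_2)M(z)\big)+\frac{2-\operatorname{tr}G}{q(z)}\\&=\frac{z^2-\big(\lambda g_{11}+\lambda^{-1}g_{22}+g_{21}h(z)\big)z+1}{q(z)}.\end{aligned}$$

Comparing the numerator with $(z-\mu)(z-\mu^{-1})$ proves the following theorem.

**Theorem 2.** *Let $S\in\mathrm{Sp}_{2n}(\mathbb C)$ have eigenvalues $\lambda^{\pm1},\lambda_2^{\pm1},\dots,\lambda_n^{\pm1}$ and let $\mu\ne0$. Let $Sx=\lambda x$, $x^TJy=1$ and $X=[\,x\ y\,]$. Then $S+XC^T$ is symplectic with eigenvalues $\mu^{\pm1},\lambda_2^{\pm1},\dots,\lambda_n^{\pm1}$ if and only if $C^T=(G-I_2)X^\star S$, where*

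$$\det G=1,\qquad \lambda g_{11}+\lambda^{-1}g_{22}+g_{21}h(z)\equiv\mu+\mu^{-1}$$

*with $h$ from (3). The choices $g_{21}=0$, $g_{11}=g_{22}^{-1}=\mu^{\pm1}/\lambda$, with $g_{12}$ arbitrary, are always solutions. If $h$ is not constant, there are no others.*

If $y$ is an eigenvector for $\lambda^{-1}$, then $h=0$, and the substitution $G=I_2-RJ_2$ gives Theorem 1. Theorem 2, however, applies to every Jordan structure.

### 2.1. Several pairs of eigenvalues

For $\|x\|_2=1$, the choice $y=J^T\bar x$ makes the columns of $X$ orthonormal. We need a block version of this observation.

Let $S\in\mathrm{Sp}_{2n}(\mathbb K)$, and let the orthonormal columns of $U\in\mathbf M_{2n\times k}(\mathbb K)$ span an invariant isotropic subspace $\mathcal U$. Then $[\,U\ J^T\bar U\,]$ has orthonormal columns. The orthogonal complement of its range is invariant under $v\mapsto J^T\bar v$, and $v$ is always orthogonal to $J^T\bar v$. Choosing vectors in such pairs gives an orthonormal basis $V=[\,V_1\ J^T\bar V_1\,]$ of the complement.

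The matrix $Q=[\,U\ V\ J^T\bar U\,]$ is unitary, and $\operatorname{range}[\,U\ V\,]=\mathcal U^J$ is invariant under $S$. Hence

$$Q^TJQ=\begin{bmatrix}0&0&I_k\\0&J_{2n-2k}&0\\-I_k&0&0\end{bmatrix},\qquad Q^HSQ=\begin{bmatrix}A&*&*\\0&S_0&*\\0&0&A^{-T}\end{bmatrix}\tag{4}$$

with $S_0$ symplectic. For nonsingular $B$ and symplectic $T_0$, the matrix

$$T=Q\operatorname{diag}(B,T_0,B^{-T})Q^H\tag{5}$$

is symplectic, and $Q^HTSQ$ is block triangular with diagonal blocks $BA$, $T_0S_0$ and $(BA)^{-T}$.

For $\mathbb K=\mathbb C$, apply (4) to an eigenvector for $\lambda_1$ and continue with $S_0$. By induction we reach the symplectic Schur form, which is (4) with $k=n$ and $A$ upper triangular with diagonal $\lambda_1,\dots,\lambda_n$. A diagonal $B$ in (5) now gives the next result.

**Theorem 3.** *Let $S\in\mathrm{Sp}_{2n}(\mathbb C)$ have eigenvalues $\lambda_j^{\pm1}$, and let $Q$ transform it to the above Schur form. For nonzero $\mu_1,\dots,\mu_n$ put*

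$$D=\operatorname{diag}\Big(\frac{\mu_1}{\lambda_1},\dots,\frac{\mu_n}{\lambda_n},\frac{\lambda_1}{\mu_1},\dots,\frac{\lambda_n}{\mu_n}\Big),\qquad T=QDQ^H.\tag{6}$$

*Then $\hat S=TS$ is symplectic with eigenvalues $\mu_j^{\pm1}$. The rank of $\hat S-S$ is twice the number of indices with $\mu_j\neq\lambda_j$, and*

$$\frac{\|\hat S-S\|}{\|S\|}\le\|T-I\|_2=\max_j\rho(\lambda_j,\mu_j).$$

**Remark 1.** The value of $\|T-I\|_2$ cannot be improved in general. Let $S$ be normal and let $T$ be any matrix with $TSv=\mu v$, $v\ne0$. Then $(T-I)Sv=(\mu S^{-1}-I)Sv$, so

$$\|T-I\|_2\ge\min_{\nu\in\sigma(S)}|\mu/\nu-1|.$$

Apply this to all $\mu_j^{\pm1}$. It gives $\|T-I\|_2\ge\max_j\rho(\lambda_j,\mu_j)$ whenever the $\mu_j$ are sufficiently close to the $\lambda_j$, and for all targets if $S=I$.

## 3. Bounding the Relative Change

For a single pair we can do better than Theorem 3. Let $Sx=\lambda x$, $\|x\|_2=1$, $y=J^T\bar x$ and $\varepsilon=(\mu-\lambda)/\lambda$. With $Q=[\,x\ V\ y\,]$, formula (4) reads

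$$Q^HSQ=\begin{bmatrix}\lambda&r&c\\0&S_0&b\\0&0&\lambda^{-1}\end{bmatrix}.$$

Multiplying out shows that such a matrix, with $S_0$ symplectic, preserves the form $Q^TJQ$ if and only if $r=\lambda b^TJS_0$. The symplectic matrices of the same block triangular shape with diagonal blocks $\mu,S_0,\mu^{-1}$ are therefore

$$\hat S(w,\hat c)=Q\begin{bmatrix}\mu&r+\varepsilon r+\mu wS_0&\hat c\\0&S_0&b+Jw^T\\0&0&\mu^{-1}\end{bmatrix}Q^H,\tag{7}$$

where the row vector $w$ and the scalar $\hat c$ are free. For $w=0$ and $\hat c=c$ we get

$$\hat S=S+\frac{\mu-\lambda}{\lambda}\,xx^HS(I-yy^H)+(\mu^{-1}-\lambda^{-1})\,yy^H.\tag{8}$$

All rows of $Q^H(\hat S-S)Q$ vanish except $\varepsilon[\,\lambda\ r\ 0\,]$ and $[\,0\ 0\ {-\varepsilon/\mu}\,]$. These two rows are orthogonal, so their lengths are the two leading singular values of $\hat S-S$.

The first length is at most $|\varepsilon|\,\|S\|_2$. The second is at most $|\varepsilon|$ if $|\mu|\ge1$, which can be arranged by exchanging $\mu$ and $\mu^{-1}$. The singular values of $S$ occur in reciprocal pairs, so the largest $n$ of them are at least one. This proves part (i) of the following theorem.

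**Theorem 4.** *Let $\lambda\ne0$ and $|\mu|\ge1$.*

(i) *For every $S\in\mathrm{Sp}_{2n}(\mathbb C)$ with eigenvalues $\lambda^{\pm1},\lambda_2^{\pm1},\dots,\lambda_n^{\pm1}$, the matrix (8) is symplectic with eigenvalues $\mu^{\pm1},\lambda_2^{\pm1},\dots,\lambda_n^{\pm1}$. We have $\operatorname{rank}(\hat S-S)\le2$ and*

$$\frac{\|\hat S-S\|}{\|S\|}\le\frac{|\lambda-\mu|}{|\lambda|}\tag{9}$$

*in the spectral norm and, if $n\ge2$, in every unitarily invariant norm.*

(ii) *Suppose that $|\lambda|\ge1$ and $|\lambda-\mu|\le|\lambda^{-1}-\mu|$, and let $S=\operatorname{diag}(\lambda I_n,\lambda^{-1}I_n)$. Then no matrix with eigenvalue $\mu$ has relative spectral distance from $S$ less than $|\lambda-\mu|/|\lambda|$.*

For (ii), note that $\|S\|_2=|\lambda|$ and that the smallest singular value of $S-\mu I$ is $|\lambda-\mu|$. In this range of $\lambda$ and $\mu$, (9) is thus the exact worst case in the spectral norm.

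**Example 1.** The updates of Theorem 1 admit no bound like (9). Let $\lambda=2$, $\mu=3$, $0<\eta\le1$ and

$$S=\operatorname{diag}(A,A^{-T}),\qquad A=\begin{bmatrix}2&1\\0&2+\eta\end{bmatrix}.$$

Put $\kappa=\sqrt{1+\eta^{-2}}$. Up to a scaling that does not affect the set of updates, the eigenvectors are $x_1=\kappa^{1/2}e_1$ and $x_2=\kappa^{-1/2}(e_3-\eta^{-1}e_4)$. They satisfy $X^HX=\kappa I_2$.

Every update in Theorem 1 equals $XNX^\star$ with $N=(G-I_2)\operatorname{diag}(2,\tfrac12)$ and $\operatorname{tr}N=5/6$. Its spectral norm is $\kappa\|N\|_2\ge5/(12\eta)$, although $S$ stays bounded as $\eta\to0$. The update (8) has spectral norm $\sqrt5/2$ for every $\eta$, including $\eta=0$, where Theorem 1 does not apply.

### 3.1. An improved update

For a particular $S$, the matrix $\hat S_1$ in (1) may be closer to $S$ than (8) is. Both belong to the family (7). Indeed, $\hat S_1$ arises from Theorem 2 with $G=\operatorname{diag}(\mu/\lambda,\lambda/\mu)$, so $\hat S_1x=\mu x$ and $\hat S_1-S$ maps $(\mathbb Cx)^J$ into $\mathbb Cx$. On this family

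$$\|\hat S(w,\hat c)-S\|_F^2=|\varepsilon|^2\big(|\lambda|^2+|\mu|^{-2}\big)+|\hat c-c|^2+\|w\|_2^2+\|\varepsilon r+\mu wS_0\|_2^2 .$$

Minimizing it is a linear least squares problem. With $K=\mu S_0$, its normal equation is $w+(\varepsilon r+wK)K^H=0$, and we obtain the following result.

**Theorem 5.** *For $\mu\ne0$, the matrix in (7) nearest to $S$ in the Frobenius norm has $\hat c=c$ and $w=-\varepsilon rK^H(I+KK^H)^{-1}$. Its distance from $S$ is*

$$\frac{|\lambda-\mu|}{|\lambda|}\Big(|\lambda|^2+|\mu|^{-2}+r\,(I+|\mu|^2S_0^HS_0)^{-1}r^H\Big)^{1/2}.$$

*This is at most the distance of (8), and at most that of $\hat S_1$ whenever $\hat S_1$ is defined with $x_1\in\mathbb Cx$.*

## 4. Real Symplectic Matrices

Now let $S$ be real. Then $S$ preserves the Hermitian *Krein form* $[u,v]=i\,v^HJu$ on $\mathbb C^{2n}$. Root spaces for $\nu$ and $\nu'$ are orthogonal in this form unless $\nu\overline{\nu'}=1$. In particular, the form is nondegenerate on the root space $\mathcal R_\zeta$ of a unimodular eigenvalue $\zeta$. We denote its inertia there by $(p(\zeta),q(\zeta))$. Applying (2) to $\bar x$ gives

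$$Sx=\zeta x,\ \ |\zeta|=1\quad\Longrightarrow\quad x^HJS=\zeta x^HJ.\tag{10}$$

### 4.1. Eigenvalues on the unit circle

Let $\mathcal F$ be the set of matrices in $\mathrm{Sp}_{2n}(\mathbb R)$ with only unimodular eigenvalues, and let $\mathcal E\subseteq\mathcal F$ consist of those with only simple eigenvalues. A matrix in $\mathcal E$ has no eigenvalue $\pm1$, since these have even multiplicity. The set $\mathcal E$ is open in $\mathrm{Sp}_{2n}(\mathbb R)$, because the symmetry $\nu\mapsto1/\bar\nu$ keeps a simple eigenvalue on the circle. We include a proof of the following fact, which also follows from canonical forms.

**Lemma 1.** *$\mathcal E$ is dense in $\mathcal F$.*

*Proof.* Let $S\in\mathcal F$ have an eigenvalue $\zeta$ of multiplicity $m\ge2$. It suffices to find matrices in $\mathcal F$ arbitrarily near $S$ with more distinct eigenvalues, since this step can be repeated. On $\mathcal R_\zeta$ write $S=\zeta\exp L$ with $L$ nilpotent. The polynomial $\exp(tL)$ preserves the Krein form for all integers $t$, hence for all real $t$. So $L$ is skew-adjoint.

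Suppose first that $\zeta\ne\pm1$, and write $L=iN$ with $N$ selfadjoint. Choose $u\in\mathcal R_\zeta$ such that the real numbers $\gamma_k=[N^ku,u]$ are not all zero. Replacing $u$ by $Nu$ turns $\gamma_k$ into $\gamma_{k+2}$. We may therefore assume that $(\gamma_0,\gamma_1)\ne(0,0)$ and $\gamma_k=0$ for $k\ge2$. For real $t$, the selfadjoint map $N'=N+t[\,\cdot\,,u]u$ has characteristic polynomial

$$z^m\big(1-t[(zI-N)^{-1}u,u]\big)=z^{m-2}(z^2-t\gamma_0z-t\gamma_1).$$

If $t\ne0$ and $t\gamma_1\ge0$, the quadratic factor has two distinct real roots. Replace $S$ by $\zeta\exp(iN')$ on $\mathcal R_\zeta$ and by the conjugate map on $\mathcal R_{\bar\zeta}$, and keep it on the other root spaces. The result is real and preserves the Krein form, so it is symplectic. For small $t$ it is as required.

If $\zeta=\pm1$, we work in the real root space with $\gamma_k=u^TJL^ku$, which vanishes for even $k$. If $L\ne0$, the symmetric form $u^TJLv$ is nonzero, so some $u$ has $\gamma_1\ne0$. Replacing $u$ by $Lu$ turns $\gamma_k$ into $-\gamma_{k+2}$, so we may assume that only $\gamma_1$ is nonzero. Then $L'=L+tuu^TJ$ is skew-adjoint with characteristic polynomial $z^{m-2}(z^2-t\gamma_1)$, and we take $t\gamma_1<0$. If $L=0$, let $L'$ have the matrix $tJ_m$ in a symplectic basis. In both cases, replacing $S$ by $\zeta\exp L'$ on this root space splits $\zeta$ along the circle for small $t\neq0$. ∎

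Let $\mathcal O$ be the compact group of real orthogonal symplectic matrices.

**Theorem 6.** *Let $S\in\mathrm{Sp}_{2n}(\mathbb R)$ have eigenvalues $e^{\pm i\theta_1},\dots,e^{\pm i\theta_n}$ with $\theta_j\in\mathbb R$, and let $\delta_1,\dots,\delta_n\in[-\pi,\pi]$. There is $T\in\mathcal O$ such that $TS$ has the eigenvalues $e^{\pm i(\theta_j+\delta_j)}$ and*

$$\|T-I\|_2\le\max_j|e^{i\delta_j}-1|,\qquad\|T-I\|\le\|\Delta\|\tag{11}$$

*for all unitarily invariant norms, where $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n,\delta_1,\dots,\delta_n)$.*

*Proof.* **Step 1: reductions.** Put $\phi_j=\theta_j+\delta_j$. Apply the 1-Lipschitz map $t\mapsto\arccos(\cos t)$ to all $\theta_j$ and $\phi_j$, and sort both lists increasingly. This changes neither spectrum. It also increases no norm of $\Delta$, by the Lidskii–Wielandt inequality

$$\|\operatorname{Eig}^\downarrow(H_1)-\operatorname{Eig}^\downarrow(H_2)\|\le\|H_1-H_2\|$$

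for the diagonal matrices of ordered eigenvalues of Hermitian $H_1,H_2$ [2, (IV.62)]. The first bound in (11) equals $2\sin(\|\Delta\|_2/2)$, so it does not increase either. We may thus assume that $\theta$ and $\phi$ lie in the closure of the convex set

$$\mathcal C=\{\vartheta\in\mathbb R^n:0<\vartheta_1<\dots<\vartheta_n<\pi\}.$$

For $M\in\mathcal E$, let $\Theta(M)\in\mathcal C$ list the arguments of the eigenvalues in the upper half-plane. The map $\Theta$ is smooth. By Lemma 1 there are $S_m\in\mathcal E$ with $S_m\to S$, and then $\Theta(S_m)\to\theta$. Choose $\phi^{(m)}\in\mathcal C$ with $\phi^{(m)}\to\phi$. If $T_m\in\mathcal O$ solves the problem for $S_m$ and $\phi^{(m)}$, then any limit point of $(T_m)$ solves it for $S$ and $\phi$. Hence we may assume $S\in\mathcal E$ and $\theta,\phi\in\mathcal C$. From now on $\delta=\phi-\theta$ is fixed.

**Step 2: a vector field.** Let $M\in\mathcal E$ and $\vartheta=\Theta(M)$, and let $x_j$ be an eigenvector for $e^{i\vartheta_j}$. No product of two of these eigenvalues equals one, so $x_1,\dots,x_n$ span an isotropic subspace. Gram–Schmidt orthonormalization yields $U$ such that $Q=[\,U\ J^T\bar U\,]$ transforms $M$ to complex symplectic Schur form. Define

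$$W(M)=i\,Q\operatorname{diag}(\delta_1,\dots,\delta_n,-\delta_1,\dots,-\delta_n)Q^H.$$

Rescaling the $x_j$ multiplies $Q$ on the right by a diagonal unitary matrix. Thus $W$ is well defined, and it is smooth because the eigenvalues are simple. By Theorem 3, $e^{tW}$ is symplectic and

$$e^{tW}M\ \text{ has the eigenvalues }\ e^{\pm i(\vartheta_j+t\delta_j)}\qquad(t\in\mathbb R).\tag{12}$$

In particular $JW$ is symmetric. Write $W=Z+iZ'$ with $Z,Z'$ real. Then $JZ$ and $JZ'$ are symmetric, and $W^H=-W$ gives $Z^T=-Z$. So $Z=Z(M)$ lies in the Lie algebra of $\mathcal O$, and

$$\|Z\|=\tfrac12\|W+\overline W\|\le\|\Delta\|.\tag{13}$$

We claim that $Z$ moves the eigenvalues with the same velocities as $W$. By (10), the derivative of the simple eigenvalue $e^{i\vartheta_j}$ in a direction $YM$ is $e^{i\vartheta_j}\ell_j(Y)$, where

$$\ell_j(Y)=\frac{x_j^HJYx_j}{x_j^HJx_j}.$$

The denominator is nonzero and purely imaginary. The numerator is real if $JY$ is real symmetric. Hence $\ell_j(Z)$ and $\ell_j(Z')$ are purely imaginary. By (12),

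$$i\delta_j=\ell_j(W)=\ell_j(Z)+i\,\ell_j(Z'),$$

and the last term is real. Therefore

$$\ell_j(Z)=i\delta_j,\qquad j=1,\dots,n.\tag{14}$$

**Step 3: integration.** On the open subset $\mathcal O'=\{T\in\mathcal O:TS\in\mathcal E\}$ of $\mathcal O$, consider

$$\dot T=Z(TS)\,T,\qquad T(0)=I.$$

The matrix $M(t)=T(t)S$ satisfies $\dot M=Z(M)M$, so (14) gives $\Theta(M(t))=\theta+t\delta$.

For $0\le t\le1$ the solution therefore stays in the set of $T\in\mathcal O$ for which $TS$ has the eigenvalues $e^{\pm i(\theta_j+s\delta_j)}$ for some $s\in[0,1]$. This set is compact. It is contained in $\mathcal O'$ because $\mathcal C$ is convex. So the solution exists on $[0,1]$, and $T(1)S$ has the desired eigenvalues.

Since $T(t)$ is orthogonal, (13) gives $\|T(1)-I\|\le\int_0^1\|\dot T\|\,dt\le\|\Delta\|$. For a real unit vector $v$, the curve $T(t)v$ lies on the unit sphere and has length at most $\|\Delta\|_2\le\pi$. Its endpoints are at most $2\sin(\|\Delta\|_2/2)$ apart, which is the first bound in (11). ∎

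### 4.2. Arbitrary spectra: a criterion

A *real pattern* is a partition of $\{1,\dots,n\}$ into a set $E$, a set $H$ and some pairs $\{j,j'\}$. A list of nonzero numbers $\nu_1,\dots,\nu_n$ *fits* the pattern if

$$|\nu_j|=1\ \ (j\in E),\qquad\nu_j\in\mathbb R\ \ (j\in H),\qquad\nu_{j'}=\overline{\nu_j}\ \text{ for each pair.}$$

Suppose that $\lambda_1,\dots,\lambda_n$ fit a pattern. For nonreal unimodular $\zeta$, let $c(\zeta)$ be the number of pairs with $\{\lambda_j,\lambda_{j'}\}=\{\zeta,\bar\zeta\}$. It counts the eigenvalue quadruples that the pattern allows to leave the circle at $\zeta$.

**Theorem 7.** *Let $S\in\mathrm{Sp}_{2n}(\mathbb R)$ have eigenvalues $\lambda_j^{\pm1}$, where $\lambda_1,\dots,\lambda_n$ fit a given real pattern. The following are equivalent.*

(a) *$c(\zeta)\le\min\{p(\zeta),q(\zeta)\}$ for every nonreal unimodular eigenvalue $\zeta$.*

(b) *For all $\mu_1,\dots,\mu_n$ that fit the pattern, there is $T\in\mathrm{Sp}_{2n}(\mathbb R)$ such that $\hat S=TS$ has the eigenvalues $\mu_j^{\pm1}$ and*

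$$\frac{\|\hat S-S\|}{\|S\|}\le\|T-I\|_2\le\max_j\rho(\lambda_j,\mu_j).$$

(c) *There are real symplectic matrices $S_m\to S$ with eigenvalues $(\mu_j^{(m)})^{\pm1}$, such that each list $\mu^{(m)}$ fits the pattern, $\mu_j^{(m)}\to\lambda_j$ for all $j$, and $|\mu_j^{(m)}|\ne1$ for all paired indices $j$.*

*If (a) holds, $T$ can be chosen normal, with singular values $|\mu_j/\lambda_j|^{\pm1}$ and with $\|T-I\|\le\frac\pi2\|D-I\|$ for $D$ from (6). If also $\mu_j=\lambda_j$ for all $j\in E$, then $\operatorname{rank}(T-I)$ is at most twice the number of changed indices.*

*Proof.* (a) ⇒ (b). We prove (b) and the additional assertions by induction on $n$. If $E=\{1,\dots,n\}$, use Theorem 6 together with $|\delta|\le\frac\pi2|e^{i\delta}-1|$ for $|\delta|\le\pi$. Otherwise we find a real invariant isotropic subspace $\mathcal U$ and a matrix $B$ for (5).

If there is $j\in H$, let $\mathcal U$ be spanned by a real eigenvector for $\lambda_j$, and put $B=\mu_j/\lambda_j$.

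If $H$ is empty, take a pair $\{j,j'\}$. We construct a real invariant isotropic plane $\mathcal U$ with eigenvalues $\lambda_j,\overline{\lambda_j}$. For real $\lambda_j$, apply (4) to a real eigenvector $x$. The block $S_0$ still has a real eigenvector $x_0$ for $\lambda_j$, and we take $\mathcal U=\operatorname{span}\{x,Vx_0\}$. For nonreal $\lambda_j$, take $\mathcal U=\operatorname{span}\{\operatorname{Re}x,\operatorname{Im}x\}$, where $x$ is an eigenvector with $[x,x]=0$. Such an eigenvector exists in each of the following cases:

- If $|\lambda_j|\ne1$, every eigenvector has this property.
- If $|\lambda_j|=1$ and $\lambda_j$ is defective, take an eigenvector $x=(S-\lambda_jI)v$ and use (10).
- If $|\lambda_j|=1$ and $\lambda_j$ is semisimple, the form is indefinite on the eigenspace by (a).

For this plane, the block $A$ in (4) has determinant $|\lambda_j|^2$. Thus $A/|\lambda_j|$ lies in $\mathrm{Sp}_2(\mathbb R)$ and has unimodular eigenvalues. Write $\mu_j/\lambda_j=se^{i\delta}$ with $s>0$ and $|\delta|\le\pi$. Theorem 6 gives a plane rotation $R_\alpha$ with $|\alpha|\le|\delta|$ such that $BA$, for $B=sR_\alpha$, has the eigenvalues $\mu_j,\overline{\mu_j}$. Both singular values of $B-I$ equal

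$$|se^{i\alpha}-1|\le|se^{i\delta}-1|=|\mu_j/\lambda_j-1|.$$

Since $B^{-T}=s^{-1}R_\alpha$, those of $B^{-T}-I$ are at most $|\lambda_j/\mu_j-1|$.

It remains to check (a) for $S_0$ and the remaining indices. By (4), $S_0$ and its form are those induced on $\mathcal U^J/\mathcal U$. Let $\zeta$ be nonreal and unimodular, and recall that $\mathcal R_\zeta$ is Krein-orthogonal to all other root spaces.

If the complexification of $\mathcal U$ meets $\mathcal R_\zeta$ trivially, then $p(\zeta)$, $q(\zeta)$ and $c(\zeta)$ are unchanged. Otherwise the intersection is a line $\mathbb Cx$ with $[x,x]=0$, and the new root space is

$$\{v\in\mathcal R_\zeta:[v,x]=0\}/\mathbb Cx .$$

Its inertia is $(p(\zeta)-1,q(\zeta)-1)$, and $c(\zeta)$ also drops by one. So (a) persists, and induction provides $T_0$. The matrix (5) is orthogonally similar to $\operatorname{diag}(B,T_0,B^{-T})$, and all assertions follow block by block.

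(b) ⇒ (c). For large $m$, take $\mu_j^{(m)}=(1+1/m)\lambda_j$ at the paired indices and $\mu_j^{(m)}=\lambda_j$ elsewhere.

(c) ⇒ (a). This is the classical obstruction. Each of the $c(\zeta)$ pairs gives $S_m$ an eigenvalue of modulus greater than one that tends to $\zeta$. Choose an invariant subspace of $S_m$ of dimension $c(\zeta)$ with these eigenvalues. The Krein form vanishes on it.

A subsequence of these subspaces converges. The limit is invariant under $S$, has the single eigenvalue $\zeta$, and carries the zero form. Such a subspace of $\mathcal R_\zeta$ has dimension at most $\min\{p(\zeta),q(\zeta)\}$. ∎

Every real symplectic matrix has a pattern for which (a) is trivial: put the unimodular eigenvalues into $E$, put the other real ones into $H$, and pair the rest. The eigenvalues $\pm1$ may also be put into $H$. By Remark 1, the bound on $\|T-I\|_2$ in (b) is sharp.

### 4.3. Changing the type of an eigenvalue

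Repeated use of Theorem 7 covers changes that fit no single pattern. We first treat one pair, as in Theorem 1. A reciprocal pair is closed under conjugation exactly when it is real or unimodular.

**Corollary 1.** *Let $\lambda$ be an eigenvalue of $S\in\mathrm{Sp}_{2n}(\mathbb R)$. Suppose that each of $\lambda,\mu$ is real or unimodular and that $|\lambda|,|\mu|\ge1$. Then one pair $\lambda^{\pm1}$ can be replaced by $\mu^{\pm1}$, with the other eigenvalues unchanged, by passing to some $\hat S\in\mathrm{Sp}_{2n}(\mathbb R)$ with*

$$\|\hat S-S\|\le\sqrt2\,\rho(\lambda,\mu)\,\|S\|.$$

*The factor $\sqrt2$ can be omitted if both numbers are real or both are unimodular.*

*Proof.* The last statement follows from Theorem 7. Otherwise let $\{\lambda,\mu\}=\{\tau,\zeta\}$ with $\tau$ real and $|\zeta|=1$. Move $\lambda$ to $e=\operatorname{sign}\tau$ and then to $\mu$. One of the two factors is an orthogonal matrix $O$ with $\|O-I\|_2\le|\zeta-e|$. The other, $P$, satisfies $\|P-I\|_2\le|\tau|-1$. In either order, their product differs from $I$ by at most $|\zeta-e|+|\tau|-1$ in the spectral norm. The claim follows from

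$$\rho(\lambda,\mu)^2=|\tau-\zeta|^2=(|\tau|-1)^2+|\tau|\,|\zeta-e|^2 .\qquad∎$$

Distinct unimodular eigenvalues can be removed from the circle by merging them first, which is the strategy of [1]. The cost of merging also has a universal bound.

**Corollary 2.** *Let $S\in\mathrm{Sp}_{2n}(\mathbb R)$, and let $\Gamma$ be a closed arc of the open upper unit semicircle, with length $\ell$ and midpoint $\zeta$. Let $(p,q)$ be the sum of the inertias of the eigenvalues on $\Gamma$. There is $T\in\mathcal O$ with $\|T-I\|_2\le\ell/2$ such that passing to $TS$ moves the eigenvalues on $\Gamma$ and $\overline\Gamma$ to $\zeta$ and $\bar\zeta$ and keeps all others. The inertia of $TS$ at $\zeta$ is $(p,q)$.*

*Proof.* Consider the matrices in $\mathcal OS$ that have $p+q$ eigenvalues on each of $\Gamma$ and $\overline\Gamma$ and otherwise the eigenvalues of $S$. They form a compact set. On it, the spectral subspace for $\Gamma$ varies continuously and is nondegenerate for the Krein form, so its inertia is locally constant. By compactness there is $\eta>0$ such that members at distance less than $\eta$ have the same inertia.

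Move the eigenvalues along $\Gamma$ to $\zeta$ in $N$ equal steps. Theorem 7 gives orthogonal factors $T_k$ with $\|T_k-I\|_2\le\ell/(2N)$. For large $N$ no step changes the inertia, and $T=T_N\cdots T_1$ satisfies $\|T-I\|_2\le\ell/2$. ∎

Theorem 7 can now be applied to $TS$ to send $\min\{p,q\}$ quadruples from $\zeta$ to prescribed positions off the circle.

## 5. Symplectic Matrix Pencils

A pencil $A-zB$ with $A,B\in\mathbf M_{2n}(\mathbb K)$ is *symplectic* if $AJA^T=BJB^T$. In [11, Sec. 6] both coefficients are nonsingular, and the distance bound contains the additional factor $\|B\|\,\|B^{-1}\|$. We only assume regularity, that is, $\det(A-zB)\not\equiv0$. For symplectic $T$, the pencil $AT-zB$ is again symplectic.

The matrix $[\,A\ \ {-B}\,]$ has rank $2n$. Counting dimensions shows that its kernel consists of the vectors $(JA^Tw,JB^Tw)$. Consequently,

$$Au=Bv,\quad Au'=Bv'\quad\Longrightarrow\quad u^TJu'=v^TJv'.\tag{15}$$

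By the Weierstrass decomposition over $\mathbb K$, there are nonsingular $P$ and $X=[\,X_0\ X_1\ X_\infty\,]$ with

$$P(A-zB)X=\operatorname{diag}(N_0-zI,\ F-zI,\ I-zN_\infty),$$

where $N_0,N_\infty$ are nilpotent and $F$ is nonsingular. Thus $AX_0=BX_0N_0$, $AX_1=BX_1F$ and $AX_\infty N_\infty=BX_\infty$. For $G_{ab}=X_a^TJX_b$, relation (15) gives $G_{11}=F^TG_{11}F$ and

$$\begin{aligned}G_{00}&=N_0^TG_{00}N_0,&G_{01}&=N_0^TG_{01}F,\\G_{\infty\infty}&=N_\infty^TG_{\infty\infty}N_\infty,&G_{\infty1}&=N_\infty^TG_{\infty1}F^{-1}.\end{aligned}$$

By nilpotency these four blocks vanish. Since $X^TJX$ is nonsingular, $X_0$ and $X_\infty$ have equally many columns. Hence $\mathcal U=\operatorname{range}(X_0)$ is isotropic and $\mathcal U^J=\operatorname{range}[\,X_0\ X_1\,]$.

Construct $Q=[\,U\ V\ J^T\bar U\,]$ from $\mathcal U$ as in Section 2.1. After changing bases within the blocks, we may assume $X_0=U$ and $X_1=V+UK$ for some $K$. Then $G_{11}=J$, so $F$ is symplectic.

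Let $T_0$ be the factor that Theorem 3 or Theorem 7 provides for $F$, and put $T=Q\operatorname{diag}(I,T_0,I)Q^H$. The matrix $X^{-1}TX$ is block upper triangular with diagonal blocks $I,T_0,I$. Therefore $P(AT-zB)X$ is block upper triangular with diagonal blocks $N_0-zI$, $FT_0-zI$ and $I-zN_\infty$. Since $FT_0$ is similar to $T_0F$ and $\|T-I\|_2=\|T_0-I\|_2$, we have proved the following theorem.

**Theorem 8.** *Let $A-zB$ be a regular symplectic pencil over $\mathbb K$ with finite nonzero eigenvalues $\lambda_1^{\pm1},\dots,\lambda_m^{\pm1}$, and let $\mu_1,\dots,\mu_m\neq0$. If $\mathbb K=\mathbb R$, assume that both lists fit a real pattern in which no paired $\lambda_j$ is nonreal and unimodular. Then there is a regular symplectic pencil $\hat A-zB$ over $\mathbb K$ with finite nonzero eigenvalues $\mu_j^{\pm1}$, unchanged algebraic multiplicities at $0$ and $\infty$, and*

$$\|\hat A-A\|\le\max_j\rho(\lambda_j,\mu_j)\,\|A\|.$$

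## 6. Summary

Every eigenvalue pair of a complex symplectic matrix can be modified by an update of rank at most two, whatever its Jordan structure. With the normalization $|\mu|\ge1$, the relative spectral distance need not exceed $|\lambda-\mu|/|\lambda|$. Several pairs can be changed at relative distance at most $\max_j\rho(\lambda_j,\mu_j)$. For a real matrix and a given real pattern, this bound is achieved by real modifications for all targets exactly when Krein's condition holds. It carries over to regular pencils as stated in Theorem 8.

Two questions remain open. We do not know whether real modifications along the unit circle can have both bounded rank and a bound independent of $S$. Nor do we know whether the factor $\sqrt2$ in Corollary 1 is needed.
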